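# EM from Random Responsibilities: Almost Certain Failure on Two Well-Separated Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what Newscast EM, and standard EM started from the same random responsibilities, learn from $n$ samples of a mixture of two Gaussians. Weights, means and both covariance matrices are estimated. In every dimension $d\ge2$, and at every separation, we find an open set of mixtures on which the algorithm reaches a bad local maximum with probability $1-O(n^{-\gamma})$, for some $\gamma>0$. The resulting model classifies at chance level. We also prove that the algorithm converges globally in $O(\log n)$ iterations when the true components are well separated, with equal covariances and unequal weights. With equal covariances and equal weights it needs polynomially many iterations.

## 1 Introduction

When data are spread over a large network, one would like every node to learn their distribution in a time that grows slowly with the network size. Kowalczyk and Vlassis [1] designed Newscast EM for this purpose. Each of $n$ nodes holds one data point and draws random responsibilities for it. The network then runs the EM algorithm [2], computing each M-step by gossip in $O(\log n)$ cycles. Their analysis concerns a single M-step. It leaves open how many steps are needed and which model is eventually learned.

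The later theory of EM suggests a favorable answer for two components. With a known covariance matrix, EM converges globally on a balanced mixture of two Gaussians [3, 4], and does so from a random start on finite samples [5]. The bad optima that arise with fixed unequal weights disappear when the weights are learned [6].

In this paper we show that the answer changes when the covariances are learned as well. There are three behaviors.

- **Failure.** On an open set of mixtures, with any prescribed separation, the algorithm converges with probability $1-O(n^{-\gamma})$ to a model that cuts through both clusters. Polynomially many restarts are therefore needed. On a suitable open set, initialization by the optimal 2-means partition fails too (Theorems 2 and 3).
- **Success.** For well-separated components with equal covariances and unequal weights, and for all nearby mixtures, every node obtains the consistent root of the likelihood equations in $O(\log^2n)$ cycles (Theorem 4).
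- **Stalling.** With equal covariances and equal weights, the two fitted components still coincide asymptotically after $o(\sqrt n\log n)$ iterations (Theorem 5).

The failing mixtures can be taken arbitrarily close to the balanced mixtures of [3, 4, 5].

The closest negative result is that of Jin et al. [7], who answered a question of Srebro [8]. They use $k\ge3$ components with known covariances, start EM at random data points, and obtain failure probability at least $1-e^{-ck}$. Failure of gradient EM in high dimensions is shown in [9]. Our example needs only two components in the plane, and its failure probability tends to one for a fixed mixture. On the positive side, global convergence for more components has been obtained through over-parameterization [10] or free weights [11]. We know of no earlier such guarantee for two distinct Gaussians with weights, means and separate covariances all learned. Slow convergence is known when too many components are fitted [12], whereas in Theorem 5 the number of components is correct.

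## 2 Two Gaussians and the EM map

Let $X$ have law $P$, a mixture of two distinct nondegenerate Gaussians on $\mathbb R^d$ with density $p^*$. Neighborhoods of $P$ refer to its weights, means and covariances. Let $g$ be the Gaussian density with the mean and covariance of $P$. Let $\mathcal Q$ be the space of polynomials of degree at most two, with the inner product of $L^2(g)$. We write $\phi$ for the standard normal density and $H_j$ for the monic Hermite polynomials.

After an E-step the responsibilities are $q_1=1/(1+e^{-f})$ and $q_2=1-q_1$ for some $f\in\mathcal Q$. The population M-step returns the parameters $\theta(f)=\{\pi_s,m_s,C_s\}_{s=1,2}$ whose Gaussian densities $g_s$ satisfy

$$\int\psi\,\pi_sg_s=E[q_s\psi]\qquad\text{for all }\psi\in\mathcal Q.\tag{1}$$

One EM iteration is thus the map
$$\Phi(f)=\log\frac{\pi_1g_1}{\pi_2g_2}.$$
It is odd, fixes the constants, and commutes with affine changes of coordinates. Replacing $P$ by the empirical law of $n$ samples gives a map $\Phi_n$.

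The value $\Phi(f)$ is a smooth function of the statistics $E[q_sT(X)]$, where $T(x)=(1,x,xx^\top)$. All derivatives of $q_sT$ in $f$ are bounded by polynomials in $x$. Hence $\Phi$ is smooth, and depends continuously on $P$ in the $C^3$ norm on any compact set. On such a set, $\Phi_n$ is within any fixed $C^3$ distance of $\Phi$ with probability $1-O(1/n)$, by Chebyshev's inequality on a finite net.

For $p=\pi_1g_1+\pi_2g_2$ put $\mathcal L(\theta)=E\log(p/g)$, and write $\mathcal L(f)=\mathcal L(\theta(f))$. This vanishes for constant $f$. Fixed points of EM correspond to critical points of $\mathcal L(\theta)$. Also $\mathcal L(\Phi f)\ge\mathcal L(f)$, and since the M-step has a unique maximizer, equality implies that $\Phi f$ is a fixed point [2].

**Lemma 1.** *Every M-step gives $\det C_s\ge c\pi_s^2$, where $c>0$ depends only on $d$ and an upper bound on $p^*$. If an orbit of $\Phi$ reaches $\mathcal L>0$, or keeps $\pi_1=\frac12$, then it is bounded, and $\Phi$ maps each of its limit points to a fixed point.*

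*Proof.* The density $q_sp^*/\pi_s$ is at most $\sup p^*/\pi_s$. By Chebyshev's inequality it has half its mass in an ellipsoid of volume $O(\sqrt{\det C_s})$. This gives the first claim.

Take $g=\phi$. The usual EM lower bound is tight after an E-step and increases in the M-step. With $q_s,\pi_s,C_s$ computed from $\Phi f$, Jensen's inequality therefore gives
$$\mathcal L(f)\le E\sum_sq_s\log\frac{\pi_sg_s}{q_s\,g}\le-\frac12\sum_s\pi_s\log\det C_s .$$
If $\pi_1\to0$, then $C_2\to I$, and the right side has upper limit at most zero. The same holds for $\pi_2$. So in both cases the weights stay away from zero. The second moments of the components are then bounded above and their determinants below, so the orbit is bounded. Finally, $\mathcal L$ is constant on the limit set, which is invariant under $\Phi$. $\square$

Call a fixed point *attracting* if the spectral radius of $D\Phi$ there is less than one. Let $\mathcal M$ be the manifold of parameters whose mixture has the mean and covariance of $P$. By (1), every M-step lands in $\mathcal M$.

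**Lemma 2.**

*(a) The operator $A=D\Phi(0)$ satisfies $\langle\psi,A\psi'\rangle=E[\psi\psi']$.*

*(b) The true log-odds is an attracting fixed point.*

*(c) A nonconstant attracting fixed point remains one when independent standard normal coordinates are appended to $X$.*

*(d) A fixed point is attracting if the Hessian of $\mathcal L|_{\mathcal M}$ there is negative definite. Every attracting fixed point gives a strict local maximum of $\mathcal L(\theta)$.*

*Proof.* Define positive definite forms on $\mathcal Q$ by $G_s(\psi)=\int\psi^2\pi_sg_s$ and $W(\psi)=E[q_1q_2\psi^2]$. Differentiating (1) gives
$$D\Phi=(G_1^{-1}+G_2^{-1})W,$$
which proves (a). The eigenvalues of $D\Phi$ are positive. They are all below one exactly when
$$W(\psi)<(G_1^{-1}+G_2^{-1})^{-1}(\psi)=\min_{\psi_1+\psi_2=\psi}\big[G_1(\psi_1)+G_2(\psi_2)\big]\qquad(\psi\ne0).$$
On any space where $G_s(\psi)=E[q_s\psi^2]$, we have
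$$G_1(\psi_1)+G_2(\psi_2)-W(\psi_1+\psi_2)=E(q_1\psi_1-q_2\psi_2)^2.$$
For nonconstant $f$ this vanishes only if $\psi_1=\psi_2=0$, because $e^f$ is not rational.

At the truth $\pi_sg_s=q_sp^*$, which gives (b). In (c) all three forms are block diagonal with respect to Hermite products in the new coordinates. The block of degree zero is the old problem. In the other blocks the coefficients are affine in the old coordinates, so (1) gives $G_s(\psi)=E[q_s\psi^2]$.

For (d), let $M$ be the EM map on parameters. Differentiating the M-step equations at a fixed point gives $\nabla^2\mathcal L=-I_c(I-DM)$, where $I_c\succ0$ is the complete-data information [2]. The maps $DM$ and $D\Phi$ have the same nonzero eigenvalues, and the corresponding eigenvectors of $DM$ are tangent to $\mathcal M$. Both claims follow. $\square$

The next lemma uses integration by parts. A related identity is used in [13] for a single Gaussian and known covariances.

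**Lemma 3.** *If $X=(Y,Z)$, with $Z$ a standard normal vector independent of $Y$, then every fixed point depends only on $y$.*

*Proof.* At a fixed point put $R=p^*/p$. The density $\nu_s=q_sp^*/\pi_s=Rg_s$ has the same first two moments as $g_s$. For any affine vector field $F$,
$$\int F\cdot\nabla_z\nu_s=-\operatorname{div}_zF=\int g_s\,F\cdot\nabla_z\log g_s=\int\nu_s\,F\cdot\nabla_z\log g_s .$$
Thus $E[q_sF\cdot\nabla_z\log R]=0$. Choose $F=-z-\nabla_z\log g_s$ and sum over $s$ to get $E|\nabla_z\log R|^2=0$. So $p$ is its own $y$-marginal times $\phi(z)$. Distinct Gaussian densities are linearly independent, so each $g_s$ has this product form. $\square$

## 3 Newscast averaging and random responsibilities

We use the algorithm of [1] with uniform contacts, written in terms of sufficient statistics.

---

**Newscast EM with two components** (node $i$)

1. Draw $q_i(1)$ from a fixed nondegenerate law on $[0,1]$ that is symmetric about $\frac12$, independently of everything else. Put $q_i(2)=1-q_i(1)$.
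2. Store the vectors $q_i(s)T(x_i)$. In each of $\tau=\lceil20\log n\rceil$ cycles, pick a uniformly random node and average the stored vectors with it.
3. Read a mixture off the stored vectors, recompute $q_i$ from it, and return to step 2.

---

If centered values have sum of squares $\Sigma$, an exchange with a uniform partner lowers $\Sigma$ by at least $\Sigma/2n$ in expectation [1, eq. (6)]. After $\tau$ cycles the expected sum is therefore $O(ne^{-\tau/2})=O(n^{-9})$. With probability $1-O(1/n)$, all nodes are within $n^{-3}$ of the exact averages in every M-step up to iteration $n^2$.

Let $f_t$ be the log-odds computed from the exact averages in M-step $t=0,1,\dots$. As long as this sequence stays in a fixed compact set, each node's log-odds is within $O(n^{-3})$ of it. For large $n$ we then have

$$|f_{t+1}-\Phi_n(f_t)|\le n^{-2}.\tag{2}$$

All results below apply to Newscast EM up to iteration $N=n^2$, and to standard EM with the same initialization and $N=\infty$. The mixture is fixed and $n\to\infty$.

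The first M-step produces two almost identical components. Splitting such a pair is known to lead to an eigenvalue problem [14]. We show that the leading eigenvector can determine the final outcome.

**Theorem 1.** *Suppose that the largest eigenvalue $\lambda$ of $A$ is simple and exceeds one, and that its eigenvector lies in a $\Phi$-invariant linear subspace $\mathcal V$. Suppose that the only nonconstant fixed points in $\mathcal V$ are attracting points $\pm f^*$.*

*For every neighborhood $B$ of $f^*$ there are a neighborhood $U$ of $P$ and constants $\gamma,C>0$ with the following property. For data from any $P'\in U$, with probability $1-O(n^{-\gamma})$ and up to a swap of labels,*
$$|f_t-\hat f_n|\le1/n\qquad\text{for }C\log n\le t\le N,$$
*where $\hat f_n\in B$ is a fixed point of $\Phi_n$. Moreover, $\hat f_n$ is within $O_P(n^{-1/2})$ of the unique population fixed point for $P'$ near $f^*$.*

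*Proof.* Fix $1<\lambda_-<\lambda_+<\lambda$, with $\lambda_-$ above the other eigenvalues of $A$. Let $A_n=D\Phi_n(0)$, with leading unit eigenvector $e_n$. Until (3) we use the inner product given by the empirical version of $g$, in which $A_n$ is symmetric.

Take $U$ small and discard an event of probability $O(1/n)$. The two inner products are then close, and the empirical moments of order at most six are bounded. The spectrum of $A_n$ is close to that of $A$. By oddness, $\Phi_n(f)=A_nf+O(|f|^3)$ uniformly near zero.

*The initial point.* Put $\xi_i=2q_i(1)-1$. Chebyshev's inequality gives $|f_0|\le n^{-1/2+\gamma}$ with probability $1-O(n^{-2\gamma})$. Linearizing (1) then gives
$$\langle f_0,e_n\rangle=\frac2n\sum_i\xi_ie_n(x_i)+O(n^{-1+2\gamma}).$$
By Lemma 2(a), $n^{-1}\sum_ie_n(x_i)^2\ge1$. Conditionally on the data, the Berry–Esseen theorem shows that $|\langle f_0,e_n\rangle|\ge n^{-1/2-\gamma}$ with probability $1-O(n^{-\gamma})$, provided $\gamma<1/6$.

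*Alignment.* Let $t_1=\lceil3\gamma\log n/\log(\lambda_+/\lambda_-)\rceil$. Choose $\gamma$ so small that $(2\lambda)^{t_1}n^\gamma\le n^{1/10}$ for large $n$. By (2) and induction, $|f_t|\le n^{-2/5}$ for $t\le t_1$, and $f_{t_1}=A_n^{t_1}f_0+O(1/n)$. Hence the component of $f_{t_1}$ along $e_n$ exceeds both $n^{-1/2}$ and the orthogonal component.

*Escape.* Fix a small $\rho>0$. While $|f_t|\le\rho$, the error in the linearization is $(O(\rho^2)+o(1))|f_t|$. The component along $e_n$ thus remains dominant and grows by a factor of at least $\lambda_+$ per step. The norm grows by a factor of at most $2\lambda$. The exit time $t_2$ from this ball satisfies $t_2=O(\log n)$ and $t_2-t_1\to\infty$. In the original norm,

$$|f_{t_2}|\ge\rho/2,\qquad|f_{t_2-j}|\le4\lambda\rho\,\lambda_+^{-j}\quad(0\le j\le t_2-t_1).\tag{3}$$

*Capture.* Consider an exact orbit $(h_j)_{j\in\mathbb Z}$ of $\Phi$ with $h_0\ne0$ and $|h_{-j}|=O(\lambda_+^{-j})$. Near zero we have $\operatorname{dist}(\Phi f,\mathcal V)\le\lambda_-\operatorname{dist}(f,\mathcal V)$. Since $\lambda_-<\lambda_+$, the orbit lies in $\mathcal V$. Monotonicity gives $\mathcal L(h_0)\ge0$. Equality would make every $h_{-j}$ a fixed point, and so equal to $h_0$, which is impossible. By Lemma 1 the orbit has $f^*$ or $-f^*$ as a limit point, and therefore converges to it.

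Shrink $B$ to a closed ball about $f^*$, in a suitable norm, on which $\|D\Phi\|<1$. We claim that some integer $J$ has the following property. Suppose that $(h_j)_{|j|\le J}$ obeys the bounds (3), with time $0$ in place of $t_2$. Suppose also that $|h_{j+1}-\Phi(h_j)|\le1/J$ as long as the terms have norm at most $J$. Then the sequence enters $B\cup(-B)$. Indeed, a diagonal limit of counterexamples would be an exact orbit of the above kind that avoids the interiors of both balls.

Now shrink $U$ according to $J$. With probability $1-O(1/n)$, $\Phi_n$ is so close to $\Phi$ that the claim applies to $(f_{t_2+j})$, and that $\Phi_n$ contracts $B$ into a smaller concentric ball. Let $\hat f_n$ be its fixed point there. By (2), a further $O(\log n)$ steps bring the run within $1/n$ of $\pm\hat f_n$, where it stays. The last assertion follows from the contraction and the central limit theorem. $\square$

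## 4 A mixture that is not learned

Fix $0<\mu<1$ and a small $\delta\ge0$. Let $\zeta$ be a uniform sign, and let $N_1,N_2$ be standard normal, all independent. Put

$$Y=\mu\zeta+\sqrt{1-\mu^2}\,N_1,\qquad Z=\sqrt{1+\delta\zeta}\,N_2 .\tag{4}$$

Let $P_{\mu,\delta}$ be the law of $(Y,Z)$, with $d-2$ independent standard normal coordinates appended. It has mean zero and covariance $I$. Its two means are $\Delta=2\mu/\sqrt{1-\mu^2}$ standard deviations apart, and $\Delta$ can be any positive number.

The clusters are separated along $y$, but EM will split them along $z$. By the symmetry $z\mapsto-z$, the plane $\mathcal V=\operatorname{span}\{z,yz\}$ is invariant. On it, for $d=2$, the M-step returns

$$\pi_s=\tfrac12,\qquad m_s=\pm\begin{pmatrix}0\\a\end{pmatrix},\qquad C_s=\begin{pmatrix}1&\pm c\\\pm c&1-a^2\end{pmatrix},\tag{5}$$

where $a=E[Z\tanh(f/2)]$ and $c=E[YZ\tanh(f/2)]$. The new log-odds is $2(a+cy)z/(1-a^2-c^2)$.

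**Lemma 4.** *For all sufficiently small $\delta>0$, the plane $\mathcal V$ contains exactly two nonzero fixed points $\pm f^*$. They are attracting in all of $\mathcal Q$, and $\mathcal L(f^*)=O(\delta^2)$.*

*Proof.* By Lemma 2(c) we may take $d=2$.

*Step 1: expansion of the likelihood.* Parameterize $\mathcal M$ as follows. Let $S$ be a two-valued variable with mean $0$, variance $1$ and third moment $\kappa$. Its fourth cumulant is $\kappa^2-2$. Given $S$, the model is Gaussian with mean $Sm$ and covariance $I-mm^\top+SD$, where
$$m=\begin{pmatrix}b\\a\end{pmatrix},\qquad D=\begin{pmatrix}\beta&c\\c&\eta\end{pmatrix}.$$
The family (5) is $\kappa=b=\beta=\eta=0$. For $u\in\mathbb R^2$ put $\ell=m^\top u$ and $Q=u^\top Du/2$. Then $\int e^{u^\top x-|u|^2/2}p(x)\,dx=e^{K(u)}$, with

$$K=\ell Q+\frac{Q^2}2+\frac\kappa6(\ell+Q)^3+\frac{\kappa^2-2}{24}(\ell+Q)^4+\cdots.\tag{6}$$

The Taylor series of $r=p/\phi-1$ in $(m,D)$ is obtained from $e^K-1$ by replacing $u_1^iu_2^j$ with $H_i(y)H_j(z)$. Write it as $\sum_jr_j(y)H_j(z)$. All derivatives of $\log p$ are polynomially bounded in $x$, locally uniformly in the parameters. Thus $\mathcal L$ is smooth, and its Taylor coefficients may be computed term by term.

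Give $a$ order 1, give $b,c,\eta$ order 2, give $\beta$ order 4, and give $\kappa$ order 0. Write $[j]$ for terms of order at least $j$. The coefficient $k_{ij}$ of $u_1^iu_2^j$ in $e^K-1$ has order at least $\max(2i,j)$, and vanishes if $i+j\le2$. From (6), exactly,
$$k_{12}=ac+\tfrac12b(\eta+\kappa a^2),\qquad k_{03}=\tfrac12a\eta+\tfrac16\kappa a^3,$$
$$k_{04}=\tfrac18\eta^2+\tfrac14\kappa a^2\eta+\tfrac{\kappa^2-2}{24}a^4,\qquad k_{40}=\tfrac18\beta^2+\tfrac14\kappa b^2\beta+\tfrac{\kappa^2-2}{24}b^4 .$$
Furthermore,
$$\begin{aligned}
r_0&=k_{30}H_3(y)+k_{40}H_4(y)+[10],& r_1&=bc\,H_2(y)+[5],\\
r_2&=k_{12}\,y+\tfrac12c^2H_2(y)+[5],& r_3&=k_{03}+\tfrac12c(\eta+\kappa a^2)\,y+[5],\\
r_4&=k_{04}+[5],& r_j&=[5]\quad(j\ge5).
\end{aligned}$$

Given $\zeta$, the variables $Y$ and $Z$ are independent. The conditional mean of $H_j(Z)$ is $(j-1)!!\,(\delta\zeta)^{j/2}$ for even $j$ and zero for odd $j$. Since $r=[3]$, expanding $\log(1+r)$ gives
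$$\mathcal L=Er_0(Y)+\delta E[\zeta r_2(Y)]-\tfrac12\sum_jj!\,Er_j(Y)^2+\delta^2[4]+\delta[6]+[9].$$

We have $E[\zeta Y]=\mu$ and $EH_4(Y)=-2\mu^4$, while $EH_i(Y)=0$ for $i=1,2,3$. Put $\omega=EH_2(Y)^2=2(1-\mu^4)>0$. The terms of order five in $r_2$ are multiples of $H_2(Y)$, which is orthogonal to $Y$ and $\zeta$. Those in $r_3$ involve only $Y$ and $H_2(Y)$, so they have mean zero. Consequently

$$\begin{aligned}\mathcal L={}&\mu\delta k_{12}-k_{12}^2-3k_{03}^2-\tfrac\omega4c^4-\tfrac\omega2b^2c^2-\tfrac34c^2(\eta+\kappa a^2)^2\\&-12k_{04}^2-2\mu^4k_{40}+\delta^2[4]+\delta[6]+[9].\end{aligned}\tag{7}$$

*Step 2: locating the fixed points.* On the family (5), the explicit part of (7) is
$$\mu\delta ac-a^2c^2-\tfrac\omega4c^4-\tfrac1{12}a^8 .$$
For fixed $\delta>0$ we have $\mathcal L>0$ when $a=c$ is small and nonzero. Lemma 1 therefore supplies a nonzero fixed point in $\mathcal V$.

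The determinant bound in Lemma 1 confines all fixed points in $\mathcal V$ to a compact part of the disc $a^2+c^2<1$, uniformly in small $\delta$. At $\delta=0$ the only one is zero, by Lemma 3. Hence they all tend to zero as $\delta\to0$.

Take a nonzero one, and put $\rho=\max(|a|,|c|^{1/2})$. It is a critical point, so

$$\mu\delta c-2ac^2-\tfrac23a^7=O(\delta^2\rho^3+\delta\rho^5+\rho^8),\tag{8}$$
$$\mu\delta a-2a^2c-\omega c^3=O(\delta^2\rho^2+\delta\rho^4+\rho^7).\tag{9}$$

Use (8) if $|c|=\rho^2$, and (9) if $|a|=\rho$. Either gives $\delta=O(\rho^3+\delta^2\rho)$, and so $\delta=O(\rho^3)$. Subtracting $c$ times (9) from $a$ times (8) now gives
$$\omega c^4-\tfrac23a^8=O(\rho^9).$$
Thus $|a|\asymp\rho$ and $|c|\asymp\rho^2$, and (9) becomes $2ac=\mu\delta+O(\rho^5)$. Put $h=(\mu\delta/2)^{1/3}$ and choose the labels so that $a>0$. We obtain

$$ac=h^3+O(h^5),\qquad a/h\to\alpha:=(3\omega/2)^{1/12}.\tag{10}$$

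*Step 3: stability in every direction.* For $h>0$ introduce coordinates $(\hat a,\hat b,\hat c,\hat\beta,\hat\eta,\kappa)$ on $\mathcal M$ by
$$a=h\hat a,\quad b=h^2\hat b,\quad c=\frac{h^2(1+h\hat c)}{\hat a},\quad\beta=h^4\hat\beta,\quad\eta=-\frac{\kappa a^2}3+h^3\hat\eta .$$
By (10), the fixed points with $a>0$ tend to $(\alpha,0,0,0,0,0)$. Near this point,
$$k_{12}=h^3+h^4\big(\hat c+\tfrac13\kappa\hat a^2\hat b\big)+O(h^5),\quad k_{03}=\tfrac12h^4\hat a\hat\eta,\quad k_{04}=-\tfrac{\kappa^2+3}{36}h^4\hat a^4+O(h^5).$$
Substituting in (7), with $\mu\delta=2h^3$, gives $\mathcal L=h^6+h^8\Psi+O(h^9)$, where
$$\begin{aligned}\Psi={}&-\frac{\omega}{4\hat a^4}-\frac{\hat a^8(\kappa^2+3)^2}{108}-\frac{\kappa^2\hat a^2}3-\frac{\omega\hat b^2}{2\hat a^2}-\Big(\hat c+\frac{\kappa\hat a^2\hat b}3\Big)^2-\frac{3\hat a^2\hat\eta^2}4\\&-\mu^4\Big(\frac{\hat\beta^2}4+\frac{\kappa\hat b^2\hat\beta}2+\frac{(\kappa^2-2)\hat b^4}{12}\Big).\end{aligned}$$
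The error bound holds in $C^2$, because $\mathcal L$ is jointly smooth in $h$ and the new coordinates, including at $h=0$.

At $(\alpha,0,0,0,0,0)$ the Hessian of $\Psi$ is diagonal, with entries
$$-\frac{5\omega}{\alpha^6}-\frac{14\alpha^6}3,\quad-\frac\omega{\alpha^2},\quad-2,\quad-\frac{\mu^4}2,\quad-\frac{3\alpha^2}2,\quad-\frac{\alpha^8}9-\frac{2\alpha^2}3 .$$
For small $h$, the Hessian of $\mathcal L|_{\mathcal M}$ is therefore negative definite on a fixed ball about this point. That ball contains at most one critical point, and Lemma 2(d) shows that our fixed point is attracting. Its likelihood is $O(h^6)=O(\delta^2)$. $\square$

The term $-\omega b^2c^2/2$ in (7) explains the trap. The two fitted components tilt in opposite directions to account for the slightly different widths of the clusters. Once they are tilted, moving their means toward the true clusters creates a third moment that the data do not have.

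**Theorem 2.** *Let $d\ge2$ and $0<\mu<1$, and let $\delta>0$ be sufficiently small. For every $\varepsilon>0$ there are a neighborhood $U$ of $P_{\mu,\delta}$ and constants $\gamma,C>0$ such that the following holds for data from any $P\in U$. With probability $1-O(n^{-\gamma})$, at all iterations $C\log n\le t\le N$, every node holds a mixture $p$ whose classification error is within $\varepsilon$ of $\frac12$, and*
$$\mathrm{KL}(P\,\|\,p)\ge\log(\Delta/5).$$

*Proof.* Compute $A$ for $P_{\mu,\delta}$ in the Hermite basis, using Lemma 2(a). On $(z,yz)$ and on $(y,H_2(z)/\sqrt2)$ it has the blocks
$$\begin{pmatrix}1&\mu\delta\\\mu\delta&1\end{pmatrix},\qquad\begin{pmatrix}1&\mu\delta/\sqrt2\\\mu\delta/\sqrt2&1+3\delta^2/2\end{pmatrix}.$$
It equals $1-\mu^4$ on $H_2(y)$ and is the identity on the remaining basis elements. For small $\delta$ the largest eigenvalue is $1+\mu\delta$. It is simple, with eigenvector $(1+y)z\in\mathcal V$. By Lemma 4, Theorem 1 applies.

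Since $f^*$ is odd in $z$, its sign is independent of $\zeta$ under $P_{\mu,\delta}$. Its classification error is exactly $\frac12$. The entropy of a balanced mixture exceeds the mean entropy of its components by at most $\log2$, so
$$\mathrm{KL}(P_{\mu,\delta}\|g)\ge-\tfrac12\log(1-\mu^2)-\log2\ge\log(\Delta/4).$$
Passing from $g$ to the mixture $\theta(f^*)$ lowers the divergence by only $\mathcal L(f^*)=O(\delta^2)$. Both conclusions follow by continuity, on taking $B$ and $U$ small in Theorem 1. $\square$

By a union bound, any $o(n^\gamma)$ restarts on the same data all fail with probability tending to one. In contrast, the Bayes error tends to zero as $\Delta$ grows. The same maximum also captures the most common alternative initialization.

**Theorem 3.** *Fix $d,\mu,\varepsilon$ and a sufficiently small $\delta>0$, and stretch the $z$-axis by a sufficiently large factor. For all mixtures near the stretched $P_{\mu,\delta}$, the conclusion of Theorem 2 also holds, with probability tending to one, when the initial responsibilities are given by an optimal 2-means partition of the data.*

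*Proof.* First run population EM on $P_{\mu,\delta}$ from the partition by the sign of $Z$. It gives (5) with $a=E|Z|>0$ and $c=E[Y|Z|]>0$.

For the next step put $v=1-a^2-c^2$ and $\Gamma_y(x)=E[Z\tanh(xZ/v)\mid Y=y]$. This is odd and increasing in $x$. For $x>0$ it also increases with $y$, since a larger $y$ favors the wider component. So for $a,c\ge0$ and $y>0$,
$$\Gamma_y(a+cy)\ge|\Gamma_{-y}(a-cy)|.$$
The updates are $a'=E\Gamma_Y(a+cY)$ and $c'=E[Y\Gamma_Y(a+cY)]$. Pairing $y$ with $-y$ shows that the set $\{a,c\ge0\}\setminus\{0\}$ is invariant. In this set, near zero, each step multiplies $a+c$ by $1+\mu\delta+o(1)$. The orbit thus cannot converge to zero. By Lemmas 1 and 4 it converges to $\pm f^*$.

We use two facts about 2-means [15]. A strictly log-concave density on the line has a unique optimal pair of centers. Optimal centers converge under quadratic Wasserstein convergence whenever the limit has a unique optimal pair.

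The log-density of $Z$ has second derivative $-1+O(\delta)$, uniformly on the line. Its optimal centers are therefore $\pm E|Z|$. Stretching $z$ is equivalent, for 2-means, to shrinking the other coordinates toward zero. Hence, for a large stretch, a nearby mixture and large $n$, the optimal separating hyperplane is arbitrarily close to $z=0$ with probability tending to one. EM itself is unaffected by the stretch. By continuity over finitely many steps the run enters $B\cup(-B)$, and the last paragraph of the proof of Theorem 1 applies. $\square$

## 5 Mixtures with equal covariances

Now let the true components share a covariance matrix, with weights $w,1-w$ and Mahalanobis distance $\Delta$. The algorithm still fits two separate covariances. In suitable coordinates $X=(Y,Z)$, where $Z$ is an independent standard normal vector and $Y$ has density $w\phi(y)+(1-w)\phi(y-\Delta)$.

We need the variation-diminishing property of the Gaussian kernel [16]: if a nonzero signed measure of at most exponential growth has at most $j$ sign changes, then its convolution with a Gaussian has at most $j$ real zeros, counted with multiplicity. Counting zeros in this way to identify Gaussian mixtures follows [17].

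**Lemma 5.** *For every $w_0>0$ there is $\Delta_0$, independent of $d$, with the following property. If $w_0\le w\le1-w_0$ and $\Delta\ge\Delta_0$, then the only nonconstant fixed points are the true log-odds and its negative.*

*Proof.* By Lemma 3 we may take $d=1$. Consider a nonconstant fixed point with variances $v_1\le v_2$. As before, put $R=p^*/p$. Then $\nu_s=Rg_s=q_sp^*/\pi_s$ is a density with mean $m_s$ and variance $v_s$. Below, $c$ and $C$ denote positive constants.

*Case 1: $v_1\ge1$.* Suppose $p\ne p^*$. Then $p^*-p$ is the convolution of $\phi$ with a signed measure whose positive part consists of at most two atoms. So $R-1$ has at most four sign changes. It also grows at most exponentially. Let $R_v$ be the convolution of $R-1$ with $N(0,v)$. By moment matching, $R_{v_s}$ has a zero of order at least three at $m_s$.

If $v_1=v_2$, then $m_1\ne m_2$ and we have six zeros, which is impossible. If $v_1<v_2$, then $R_{v_1}$ has at most one further zero, and so at most two sign changes. Then $R_{v_2}$ has at most two zeros, again impossible. Hence $p=p^*$, and the fixed point is the true one.

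It remains to exclude a sequence of fixed points with $v_1<1$ and $\Delta\to\infty$. Along a subsequence $w$ converges and one of the next two cases holds. We may reflect about $\Delta/2$, which exchanges $w$ and $1-w$.

*Case 2: $v_1<1$ and $v_2=o(\Delta^2)$.* By Chebyshev's inequality, $p^*=\sum_s\pi_s\nu_s$ has mass $1-o(1)$ within $\Delta/10$ of $\{m_1,m_2\}$. After reflection, $|m_1|\le\Delta/5$ and $|m_2-\Delta|\le\Delta/5$. It follows that $\pi_1-w\to0$, and that $\nu_1-\phi$ and $\nu_2-\phi(\cdot-\Delta)$ tend to zero in $L^1$. Lower semicontinuity of second moments gives $v_2\ge1-o(1)$. Together with $v_1<1$, it also gives $m_1\to0$ and $v_1\to1$.

On $|x|\le\Delta/2$ we have $q_2\le(\pi_2g_2/\pi_1g_1)^{1/2}\le Ce^{x^2/3-c\Delta^2/v_2}$. Thus
$$\pi_2\big(v_2+(m_2-\Delta)^2\big)=E[q_2(X-\Delta)^2]\le1-w+C\Delta^2e^{-c\Delta^2/v_2}+o(1)=1-w+o(v_2).$$
So $v_2\to1$ and $m_2-\Delta\to0$.

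Consider a small box of fixed size about the true parameters. Throughout the box, $q_1q_2\le e^{-c\Delta^2}$ within $\Delta/10$ of either center. Each parameter derivative of the statistics is bounded by the expectation of $q_1q_2$ times a polynomial in $|X|$ and $\Delta$. The EM map on parameters therefore has derivative $o(1)$ on the box. Its only fixed point there is the truth, contradicting $v_1<1$.

*Case 3: $v_1<1$ and $v_2\ge c\Delta^2$.* The density $\nu_1$ has mass $1-o(1)$ in an interval of length $\Delta/2$, so $\pi_2\ge c$. Hence $m_2=O(\Delta)$ and $v_2\asymp\Delta^2$. This gives $g_2\le C/\Delta$ and

$$R\le\frac{p^*}{\pi_2g_2}\le C\Delta\big(e^{-x^2/4}+e^{-(x-\Delta)^2/4}\big).\tag{11}$$

Since $\int Rg_1=1$, we have $|m_1|=O(\sqrt{\log\Delta})$ after reflection. Let $V=X-m_1$ under $\nu_1$. By (11), $\nu_1\le C\Delta g_1$, so $E[V^2;|V|>\Delta/4]\le v_1e^{-c\Delta^2}$.

Suppose $m_1\ge1$. Uniformly on $|x|\le\Delta/3$ we have $(\log p^*)'=-x+o(1)$ and $(\log g_2)'=o(1)$. Since $g_1$ is symmetric about $m_1$,
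$$\nu_1(m_1-y)\ge e^y\,\nu_1(m_1+y)\qquad(0<y\le\Delta/4).$$
On this range $y\tanh(y/2)\ge y^2/\Delta$. Therefore
$$0=EV\le-(1-o(1))\,v_1/\Delta+v_1e^{-c\Delta^2}<0,$$
a contradiction. The same argument excludes $m_1\le-1$. So $|m_1|<1$.

On $|x-m_1|\le\sqrt{v_1}$ we now have $p^*\ge c$ and $p\le\pi_1/\sqrt{v_1}+C/\Delta$. From $\int Rg_1=1$ we get $\pi_1\ge c\sqrt{v_1}$. Hence, for every fixed $K$, $q_1\to1$ uniformly on $|x-m_1|\le K\sqrt{v_1}$. Lemma 1 gives $\pi_1\le C\sqrt{v_1}$. If $v_1\to0$ along a subsequence, then eventually
$$Cv_1^{3/2}\ge\pi_1v_1=E[q_1(X-m_1)^2]\ge cK^3v_1^{3/2},$$
with $c,C$ independent of $K$. This fails for large $K$. So $v_1\ge c$, and $q_1\to1$ locally uniformly. But then $\pi_2v_2\le E[q_2(X-\Delta)^2]=o(\Delta^2)$, a contradiction. $\square$

**Theorem 4.** *Under the assumptions of Lemma 5, population EM converges to the true mixture from every start whose likelihood exceeds that of the best single Gaussian.*

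*If also $w\ne\frac12$, the following holds for all mixtures near $P$, including those with unequal covariances. With probability $1-O(n^{-\gamma})$, after $O(\log n)$ iterations from random responsibilities every node is within $O(1/n)$ of a root of the likelihood equations. Up to labels, this root is within $O_P(n^{-1/2})$ of the truth. Newscast EM uses $O(\log^2n)$ cycles in total.*

*Proof.* The first claim follows from Lemmas 1, 2(b) and 5. For the second, standardize $Y$ and let $\kappa_3,\kappa_4$ be its third and fourth cumulants. By Lemma 2(a), $A$ is the identity except on $(y,H_2(y)/\sqrt2)$, where it equals

$$\begin{pmatrix}1&\kappa_3/\sqrt2\\\kappa_3/\sqrt2&1+\kappa_4/2\end{pmatrix}.\tag{12}$$

For $w\ne\frac12$ we have $\kappa_3\ne0$, so exactly one eigenvalue exceeds one. Apply Theorem 1 with $\mathcal V=\mathcal Q$. For a nearby mixture, the population fixed point near $f^*$ is its own true log-odds. $\square$

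**Theorem 5.** *Let $w=\frac12$, with equal covariances and any $\Delta>0$. If $t_n=o(\sqrt n\log n)$, then $\max_{t\le t_n}|f_t|\to0$ in probability. For $d=1$ this holds whenever $t_n=o(n)$.*

*Proof.* Now $\kappa_3=0$ and $\kappa_4<0$, so $\|A\|=1$ and $\|A_n\|=1+O_P(n^{-1/2})$ in the empirical norm. We have $|f_0|=O_P(n^{-1/2})$, and near zero (2) gives
$$|f_{t+1}|\le\big(\|A_n\|+C|f_t|^2\big)|f_t|+n^{-2}.$$
While $|f_t|\le n^{-1/4}$, the factor is $1+O_P(n^{-1/2})$. By induction $|f_t|\le n^{-1/2+o_P(1)}$ for $t\le t_n$.

For $d=1$, the only nontrivial block of $A_n$ is (12) with empirical cumulants. Its largest eigenvalue is $1+O_P(1/n)$. The same induction gives $|f_t|=O_P(n^{-1/2})$ for $o(n)$ steps. $\square$

## 6 Summary and extensions

We have followed Newscast EM from its random initialization to its output. For large $n$ the start contributes little more than a choice of labels, because EM leaves it along an eigenvector fixed by the third and fourth moments of the data. That direction can lead to the truth in $O(\log n)$ iterations, or to a stable model that ignores the clusters. For the balanced mixture with equal covariances there is no linearly unstable direction, and the algorithm stalls. At large separation, all three behaviors occur in every neighborhood of that mixture.

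Our results are asymptotic in $n$, and we have not estimated the size of the open set in Theorem 2. It would be useful to know how large it is, and how $n$ must grow with $d$ in Theorem 4. Theorem 5 is only a lower bound on the running time. We have also not treated more than two fitted components, or the partial variant of [1], whose larger gossip errors may change the direction of escape.
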